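# A Second Monotone Energy Applied to Learning in Gradient and Hamiltonian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The learning theorem of Howse, Abdallah and Heileman states that an adaptive estimator converges to the trajectory of the system it observes, even when the parameter matrices are constrained to be symmetric, skew-symmetric, or zero in chosen entries. This paper gives a simpler proof. If $W$ is the usual Lyapunov function, then $cW^2+\dot W^2$ is also nonincreasing for a suitable constant $c$. The theorem follows because both functions have limits. The proof needs no form of Barbalat's lemma, no integrability argument, and no preliminary bounds on the errors, and it treats all the constraints at once. The original statement omits a relation between the two gain matrices which its proof uses, and is false as printed. That relation is shown to be necessary, so the new proof covers every pair of gains for which the full statement is true.

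**Key Words:** System identification, Adaptive estimation, Lyapunov functions

## Chapter 1. Introduction

A learning rule for a dynamical system should make the state of the model approach the state of the system. Howse, Abdallah and Heileman (1995) built models from gradient and Hamiltonian vector fields, and gave such a rule by adapting a linear identifier of Narendra and Annaswamy (1989). Their main result, Theorem 4.1, asserts that the state error $e$ tends to zero. Their proof starts from a Lyapunov function $W$ with $\dot W=-D$, where $D$ is a positive definite quadratic form in $e$. It then shows that the state and parameter errors are bounded, that $\dot e$ is bounded, and that $e$ is square integrable, and quotes Barbalat's lemma. Three further calculations treat the constrained matrices.

Later authors simplified or extended the lemma. The shortest route known to me is that of Tao (1997), who shows that a square integrable function with bounded derivative tends to zero by integrating the derivative of its cube. Farkas and Wegner (2016) prove Barbalat's lemma by a direct estimate, and work through the scalar case of the present problem in their Example 10. Both routes still require the boundedness and integrability steps. Karafyllis and Chaillet (2020, Theorem 2) obtain output convergence from a pair of differential inequalities, of which the pair used below is a special form. Their proof rests on an extension of Barbalat's lemma, as does the version with inputs in Chaillet, Karafyllis and Wang (2025). Other variants are surveyed in Sun (2023), and the square integrability argument remains in use in Ghadieh and Broucke (2026).

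In this paper those steps are replaced by one observation. The derivative $\dot D$ is a quadratic form in the errors with bounded coefficients, so $\dot D\le cW$ for some constant $c$. Hence

$$\frac{d}{dt}\left(cW^2+D^2\right)=2D\,(\dot D-cW)\le 0 .$$

Both $W$ and $cW^2+D^2$ converge, so $D$ converges, and $\dot W=-D$ forces its limit to be zero.

The function $W$ and the identity $\dot W=-D$ come from the earlier work, and describing linear constraints by an orthogonal projection is standard. Multiplying $\ddot W+cW$ by $\dot W$ is the classical energy method for an oscillator. The plan of using a higher power to show that a limit exists, and only then identifying the limit, is shared with Tao's argument. The contribution here is to apply the oscillator energy to the Lyapunov function itself, which removes the intermediate estimates together with the lemma. I know of no earlier proof of the learning theorem along these lines.

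Chapter 2 fixes the model and its constraints. Chapter 3 states the convergence theorem and a converse. Chapter 4 gives examples which explain the hypotheses. Both proofs are in the Appendix, and the proof of convergence does not use the converse or the examples.

## Chapter 2. Constructing the Model

The transpose of $X$ is written $X^\dagger$. Vectors and matrices carry the inner product $\langle X,Y\rangle=\operatorname{Tr}(X^\dagger Y)$ and its norm $\|\cdot\|$. Inputs may be merely measurable, in which case solutions are locally absolutely continuous and relations between derivatives hold almost everywhere.

The system to be identified is

$$\dot x=\sum_{i=1}^{k}A_i f_i(x)+B\,g(u(t)),\qquad t\ge 0. \tag{2.1}$$

The constant matrices $A_i\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$ are unknown. The functions $f_i:\mathbb R^n\to\mathbb R^n$ and $g:\mathbb R^m\to\mathbb R^m$ are known and $C^1$. Put $\Theta=[A_1\ \cdots\ A_k\ B]$, and stack $f_1(x(t)),\dots,f_k(x(t)),g(u(t))$ into one column $\varphi(t)$. Equation (2.1) then reads $\dot x=\Theta\varphi$.

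Constraints on the parameters are described by a linear subspace $\mathcal S\subseteq\mathbb R^{n\times(kn+m)}$, with orthogonal projection $\Pi$. For the constraints of Howse et al., $\Pi$ acts separately on each block $X$:

| Constraint on the block | Action of $\Pi$ |
|---|---|
| none | $X$ |
| symmetric | $\tfrac12(X+X^\dagger)$ |
| skew-symmetric | $\tfrac12(X-X^\dagger)$ |
| chosen entries are zero | sets those entries to zero |

The last three rows are exactly the modifications of the learning rule in Cases 1–3 of their proof.

## Chapter 3. The Learning Rule

The state and parameter estimators are

$$\dot{\hat x}=R_s(\hat x-x)+\hat\Theta\varphi,\qquad 
\dot{\hat\Theta}=-\Pi\big(R_p(\hat x-x)\,\varphi^\dagger\big), \tag{3.1}$$

where $R_s$ and $R_p$ are constant real $n\times n$ gain matrices. When $\Pi$ is the identity, these are Equations (4.6) and (4.7) of Howse et al. Define

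$$Q=-\big(R_pR_s+R_s^\dagger R_p\big). \tag{3.2}$$

**Theorem 3.1.** *Suppose that $\Theta\in\mathcal S$ and that bounded inputs produce bounded solutions of Equation (2.1) on $[0,\infty)$. Let $R_p$ and $Q$ be symmetric positive definite. Then, for every bounded input and all initial values $x(0)$, $\hat x(0)$ and $\hat\Theta(0)\in\mathcal S$, the estimators (3.1) satisfy*

$$\lim_{t\to\infty}\big(\hat x(t)-x(t)\big)=0 .$$

This is Theorem 4.1 of Howse et al., including its clause on constrained matrices, and it allows any other linear constraint as well. It requires neither persistent excitation nor a bound on $\dot u$. As in their proof, the input is bounded and the true parameters obey the constraints.

The hypothesis on $Q$ needs comment. The printed theorem asks only that $R_s$ have negative eigenvalues and that $R_p$ be symmetric positive definite. Its proof, however, takes $R_p$ to be the solution of the Lyapunov equation (3.2) for a positive definite $Q$. An arbitrary $R_p$ need not have this form, and the next theorem shows that no proof can avoid the restriction.

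**Theorem 3.2.** *Let the eigenvalues of $R_s$ have negative real parts, and let $R_p$ be symmetric positive definite. Suppose that $Q$ is not positive definite. Then there is a system (2.1), all of whose solutions are bounded, with $B$ and $\hat B$ constrained to be skew-symmetric, for which a constant input and suitable initial values make $\hat x-x$ a nonzero constant.*

Thus, among the gains allowed in the printed theorem, its full conclusion holds **if and only if** $Q$ is positive definite.

When no constraints are imposed, the same proof admits further gains. Let $G$ be symmetric positive definite and commute with $R_p$, and suppose that $GR_s+R_s^\dagger G$ is negative definite. In the proof of Theorem 3.1, take $W=e^\dagger Ge+\langle\Phi,GR_p^{-1}\Phi\rangle$ and $D=-e^\dagger(GR_s+R_s^\dagger G)e$. Again $\dot W=-D$, and only the constant $c$ changes.

## Chapter 4. Examples

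The following test system is convenient. Take $k=1$, $f_1(x)=x$, $A_1=-I$, $g(u)=u$ and $B=0$, so that every solution is bounded. Start at $x(0)=0$ and leave $\hat A_1$ unconstrained. Then $x\equiv0$, the estimate $\hat A_1$ is constant, and $e=\hat x-x$ obeys

$$\dot e=R_se+\hat Bu,\qquad \dot{\hat B}=-\Pi_B\big(R_pe\,u^\dagger\big), \tag{4.1}$$

where $\Pi_B$ is the projection on the block $B$.

**The printed theorem fails even without constraints.** In Equation (4.1), let $n=2$, $m=1$ and $u\equiv1$, let $\Pi_B$ be the identity, and take

$$R_s=\begin{pmatrix}-6&6\\-2&1\end{pmatrix},\qquad R_p=\begin{pmatrix}7&0\\0&2\end{pmatrix}.$$

The eigenvalues of $R_s$ are $-2$ and $-3$, so all the printed hypotheses hold. Substitution shows that

$$e(t)=\begin{pmatrix}\cos t\\ \cos t+\sin t\end{pmatrix},\qquad 
\hat B(t)=\begin{pmatrix}-7\sin t\\ 2\cos t-2\sin t\end{pmatrix}$$

is a solution. The error is periodic and never zero.

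**Boundedness of the input cannot be dropped.** In Equation (4.1), let $n=m=1$, $R_s=-1$ and $R_p=1$, with no constraint. Choose a smooth function $\alpha$ which equals $\pi/2$ at each positive integer $j$ and vanishes outside the intervals of length $2^{-j}$ centered at these integers. Put

$$u=\dot\alpha+\sin\alpha\cos\alpha,\qquad r(t)=\exp\Big(-\int_0^t\sin^2\alpha(\tau)\,d\tau\Big).$$

Then $e=r\sin\alpha$, $\hat B=r\cos\alpha$ is a solution, and $e(j)\ge\exp(-1)$ for every $j$.

**The hypothesis $\Theta\in\mathcal S$ cannot be dropped.** The scalar system $\dot x=-x+u$ with $u=\sin t+\cos t$ has the solution $x=\sin t$. Take $\mathcal S=\{0\}$, $R_s=-1$ and $R_p=1$. Then $\dot e=-e-\cos t$, which has the periodic solution $e=-\tfrac12(\sin t+\cos t)$.

## Chapter 5. Conclusion

Convergence of the learning rule follows from the monotonicity of two functions, the usual Lyapunov function $W$ and its oscillator energy $cW^2+\dot W^2$. One calculation covers every linear constraint on the parameters. The relation between the gains which makes $\dot W$ negative definite in the state error is also necessary for the theorem to hold with its constraints.

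## Appendix A. Proofs

### Proof of Theorem 3.1

*Proof.* Since $u$ and $x$ are bounded and $f_i$, $g$ are continuous, $\|\varphi(t)\|\le M$ for some $M$. The errors $e=\hat x-x$ and $\Phi=\hat\Theta-\Theta$ satisfy

$$\dot e=R_se+\Phi\varphi,\qquad \dot\Phi=-\Pi\big(R_pe\,\varphi^\dagger\big).$$

This is a linear system on $\mathbb R^n\times\mathcal S$ with bounded coefficients, so its solution exists for all $t\ge0$. Put

$$W=e^\dagger R_pe+\|\Phi\|^2,\qquad D=e^\dagger Qe .$$

Because $\Phi\in\mathcal S$, we have $\langle\Phi,\dot\Phi\rangle=-\langle\Phi,R_pe\,\varphi^\dagger\rangle=-e^\dagger R_p\Phi\varphi$. The terms containing $\varphi$ therefore cancel in $\dot W$, leaving

$$\dot W=-D\le0. \tag{A.1}$$

Let $\lambda>0$ be the least eigenvalue of $R_p$. By the definition of $W$, $\|e\|^2\le W/\lambda$ and $\|\Phi\|^2\le W$. So, with $c=2\|Q\|\big(\|R_s\|/\lambda+M/\sqrt\lambda\big)$,

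$$\dot D=2e^\dagger Q\,(R_se+\Phi\varphi)\le cW ,$$

and consequently

$$\frac{d}{dt}\left(cW^2+D^2\right)=2D\,(\dot D-cW)\le0. \tag{A.2}$$

By (A.1) and (A.2), the nonnegative functions $W$ and $cW^2+D^2$ are nonincreasing, so both have finite limits. Hence $D\ge0$ has a limit. If this limit were positive, (A.1) would eventually make $W$ negative. Thus $e^\dagger Qe\to0$, and $e\to0$ since $Q$ is positive definite. ♦

### Proof of Theorem 3.2

*Proof.* Since $\operatorname{Tr}(R_p^{-1}Q)=-2\operatorname{Tr}R_s>0$, the symmetric matrix $Q$ is not negative definite. By hypothesis it is not positive definite either, so it is singular or has eigenvalues of both signs. In either case there is a vector $v\ne0$ with $v^\dagger Qv=0$.

Put $p=R_pv\neq0$ and $s=R_sv$. Then $p^\dagger s=-\tfrac12v^\dagger Qv=0$. Use the test system (4.1) with $m=n$ and $\Pi_BX=\tfrac12(X-X^\dagger)$, and take

$$u\equiv p,\qquad e\equiv v,\qquad \hat B\equiv\frac{p\,s^\dagger-s\,p^\dagger}{\|p\|^2}.$$

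Both $B=0$ and $\hat B$ are skew-symmetric, and $\hat Bp=-s$. Therefore

$$R_se+\hat Bu=s-s=0,\qquad \Pi_B\big(R_pe\,u^\dagger\big)=\Pi_B\big(p\,p^\dagger\big)=0 .$$

These constants solve Equation (4.1), and $\hat x-x\equiv v\ne0$. ♦
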